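# The exact step size limit of the relaxed forward–backward algorithm in variationally stable games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franci and Grammatico proposed a stochastic relaxed forward–backward algorithm for generative adversarial networks and analyzed it for monotone games. Their own adversarial example is not monotone, but it has the weaker property of variational stability, which is all that the usual analysis needs. We determine exactly when the algorithm converges under this property. Let $\delta$ be the relaxation parameter, $\lambda$ the step size, $\ell$ the Lipschitz constant and $N_k$ the batch sizes. The algorithm converges almost surely in every variationally stable game if and only if $\lambda\ell\le(3\delta-1)/(2\max\{\delta,1-\delta\}^2)$ and $\sum_k1/N_k<\infty$. The main result is the lower bound. For every larger step we construct a two-player game with a unique equilibrium in which the iterates follow a cycle that persists under small noise. For $\delta>1/3$, this happens strictly below the stability limit of the bilinear game.

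## I. Introduction

Training a generative adversarial network (GAN) means solving a game between a generator and a discriminator from sampled gradients. Since gradients and projections are costly, methods that use one of each per iteration are attractive.

Franci and Grammatico [1] proposed such a method, the stochastic relaxed forward–backward (SRFB) algorithm, based on Malitsky's golden ratio algorithm [2]. Their Theorem 2 gives almost sure convergence for a monotone, $\ell$-Lipschitz pseudogradient and growing batches. It requires $\delta\ge(\sqrt5-1)/2$ (we correct a misprint in this constant) and $\lambda\le1/(2\delta(2\ell+1))$. We ask how far these hypotheses can be relaxed.

Several improvements are known for exact gradients. The analysis in [2] allows $\lambda\ell\le1/(2\delta)$ in the same range of $\delta$. Alacaoglu, Böhm and Malitsky [3] reached $\delta=1/2$ with $\lambda\ell<1$. Soe, Tam and Vetrivel [4] extended convergence to every $\delta\in(1/3,1)$, and showed by a linear example that no step size works for $\delta\le1/3$. For $\delta>1/3$, the best limit on the step size that we know of comes from a rotation, that is, from a bilinear game. Rotations also give the sharp constants recently found for related reflected methods [5], [6].

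The proof in [1] follows [2], where it is observed that monotonicity is needed only between an iterate and a solution. The resulting hypothesis is called the Minty condition or variational stability, and it is a common substitute for monotonicity in the study of games and GANs [7]–[9]. The GAN experiment that [1] reports without a guarantee satisfies it on suitable boxes (Section II).

In this paper we show that, under variational stability, the largest admissible value of $\lambda\ell$ is
$$\Lambda(\delta)=\frac{3\delta-1}{2\max\{\delta,1-\delta\}^2}.\tag{1}$$
For every $\delta\in(1/3,1)$ this is strictly below the limit given by rotations. The obstruction is a long cycle on the vertices of the feasible set. Since $\Lambda(1/2)=1$, the constant in [3] is optimal for this class. We also prove convergence up to and including the limit. Finally, we show that monotone games can tolerate steps that are larger by an unbounded factor.

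Cycles on roots of unity were used for the heavy-ball method in [10], and we borrow that idea. Our convergence proof reweights the projection inequalities of [2], [3], in the spirit of [11]. We have not compared (1) with the step size condition of [4], and we claim no priority for deterministic convergence strictly below the limit.

## II. A generative adversarial network that is not monotone

The second experiment of [1], also studied in [7], is the scalar problem
$$\min_{x_{\rm g}}\max_{x_{\rm d}}\ -\log(1+e^{-\omega x_{\rm d}})-\log(1+e^{x_{\rm g}x_{\rm d}}),\qquad\omega=-2,$$
with equilibrium $x^*=(\omega,0)$. With $\psi(t)=1/(1+e^{-t})$, its pseudogradient is
$$\mathbb F(x)=\big(-x_{\rm d}\,\psi(x_{\rm g}x_{\rm d}),\ \ x_{\rm g}\,\psi(x_{\rm g}x_{\rm d})-\omega\,\psi(-\omega x_{\rm d})\big).$$
The first component is strictly decreasing in $x_{\rm g}$ when $x_{\rm d}\neq0$, so $\mathbb F$ is not monotone on any open set. However, by the mean value theorem, for some $\tau\in\mathbb R$,
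$$\langle\mathbb F(x),x-x^*\rangle=\omega x_{\rm d}\big[\psi(x_{\rm g}x_{\rm d})-\psi(-\omega x_{\rm d})\big]=\omega(x_{\rm g}+\omega)\,x_{\rm d}^2\,\psi'(\tau).\tag{2}$$
This is nonnegative whenever $x_{\rm g}\le2$. We take this inequality as the basis of our setting.

## III. Stochastic Nash equilibrium problems

Each player $i\in\{{\rm g},{\rm d}\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize a cost $\mathbb J_i(x_i,x_j)$, where $j$ denotes the opponent. We write $\Omega=\Omega_{\rm g}\times\Omega_{\rm d}$ and $\mathbb F=(\nabla_{x_{\rm g}}\mathbb J_{\rm g},\nabla_{x_{\rm d}}\mathbb J_{\rm d})$.

**Assumption 1.** Each $\Omega_i$ is nonempty, compact and convex.

**Assumption 2.** Each cost is differentiable in the player's own variable, and $\mathbb F$ is $\ell$-Lipschitz on $\Omega$.

Under these assumptions the solution set
$$\mathrm{SOL}=\{x^*\in\Omega:\ \langle\mathbb F(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in\Omega\}$$
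is nonempty and contains every Nash equilibrium. We call the game *convex* if each cost is convex in the player's own variable, as assumed in [1]. In that case SOL is exactly the set of Nash equilibria.

**Assumption 3** (variational stability). $\langle\mathbb F(x),x-x^*\rangle\ge0$ for all $x\in\Omega$ and $x^*\in\mathrm{SOL}$.

Monotone and pseudomonotone games satisfy Assumption 3.

**Assumption 4.** The players observe samples $F(x,\xi)$ such that $\mathbb E[F(x,\xi)]=\mathbb F(x)$ and $\mathbb E\|F(x,\xi)-\mathbb F(x)\|^2\le\sigma^2$ on $\Omega$, for some finite $\sigma$.

## IV. Stochastic relaxed forward–backward

Fix $\delta\in[0,1)$, $\lambda>0$ and deterministic batch sizes $N_k\ge1$. We exclude $\delta=1$, for which the relaxed point never moves.

> **Algorithm 1** (SRFB, [1, Algorithm 2]). Choose $x^0\in\Omega$ and set $\bar x^{-1}=x^0$. For $k\ge0$, let $F^k$ be the mean of $N_k$ fresh independent samples $F(x^k,\xi)$, and update
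> $$\bar x^k=(1-\delta)x^k+\delta\bar x^{k-1},\qquad x^{k+1}=\operatorname{proj}_\Omega(\bar x^k-\lambda F^k).$$

Let $\epsilon^k=F^k-\mathbb F(x^k)$, and let $\mathcal F_k$ be generated by the samples drawn before iteration $k$. Then
$$\mathbb E[\epsilon^k\mid\mathcal F_k]=0,\qquad\mathbb E[\|\epsilon^k\|^2\mid\mathcal F_k]\le\sigma^2/N_k.\tag{3}$$

Our main result is the following.

**Theorem 1.** *Let $\ell>0$ and $\lambda\ell>\Lambda(\delta)$. There is a game satisfying Assumptions 1–3, in which each $\Omega_i$ is a polytope in $\mathbb R^5$, with the following properties.*

1. *The origin is the only Nash equilibrium and the only point of* SOL. *Moreover, $\langle\mathbb F(x),x\rangle\ge\mu\|x\|^2$ on $\Omega$ for some $\mu>0$.*
2. *There are $\hat x^0\in\Omega$, $\varepsilon>0$ and a nonconstant periodic sequence $(\hat x^k)_{k\ge1}$ with $\|\hat x^k\|\ge1$ such that, if $\|x^0-\hat x^0\|\le\varepsilon$ and $\sup_k\|\epsilon^k\|\le\varepsilon$, then $x^k=\hat x^k$ for all $k\ge1$.*

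*The game can be chosen to be convex. Alternatively, it can be chosen to be zero-sum.*

*Proof.* See Appendix II. ∎

**Remark 1.** By (3) and Chebyshev's inequality, a run started near $\hat x^0$ follows the cycle forever with probability at least $1-\sigma^2\varepsilon^{-2}\sum_k1/N_k$. Uniform averaging of the iterates does not help, because the mean of the cycle is not the origin.

The next theorem shows that no such example exists at or below the limit. Its batch condition is the one used for the extragradient method in [12].

**Theorem 2.** *Let Assumptions 1–4 hold, with $0<\lambda\ell\le\Lambda(\delta)$ and $\sum_k1/N_k<\infty$. Then $(x^k)$ converges almost surely to a point of* SOL.

*Proof.* See Appendix III. ∎

**Corollary 1.** *Fix $\ell>0$. Algorithm 1 converges almost surely to a point of* SOL*, in every game satisfying Assumptions 1–4 and from every starting point, if and only if*
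$$\lambda\ell\le\Lambda(\delta)\qquad\text{and}\qquad\sum_k1/N_k<\infty.$$
*The same equivalence holds within the class of convex games and within the class of zero-sum games.*

*Proof.* See Appendix IV. ∎

The largest admissible step is therefore $9/(8\ell)$, attained at $\delta=2/3$.

**Remark 2.** Consider the GAN of Section II on a compact box that contains $x^*$ in its interior and lies in $\{x_{\rm g}<2\}$. At any $x\in\mathrm{SOL}$ the left side of (2) is nonpositive, so $x_{\rm d}=0$. The second component of $\mathbb F(x)$, which is then $(x_{\rm g}-\omega)/2$, must vanish. Hence $\mathrm{SOL}=\{x^*\}$, Assumption 3 holds, and Theorem 2 guarantees convergence.

## V. Comparison with monotone games

### A. The bilinear game

We recall the standard linear computation. Let $\delta>1/3$ and $\mathbb J_{\rm g}=-\mathbb J_{\rm d}=\ell x_{\rm g}x_{\rm d}$, and identify $\mathbb R^2$ with $\mathbb C$. Without noise or active constraints, Algorithm 1 has characteristic polynomial $z^2-(1+\mathrm i\lambda\ell)z+\mathrm i\delta\lambda\ell$. When $\lambda\ell$ equals
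$$\Lambda_{\rm rot}(\delta)=\frac1\delta\sqrt{\frac{3\delta-1}{1+\delta}},$$
one root lies on the unit circle, with real part $(1-\delta)/(2\delta)$. The other has modulus $\delta\Lambda_{\rm rot}<1$. Both modes are present, since $x^1/x^0=1+\mathrm i\lambda\ell$ is not a root. In a large enough box the iterates therefore fail to converge.

Together with Theorem 2, this places the limit for monotone games in $[\Lambda,\Lambda_{\rm rot}]$. The table compares the bounds on $\lambda\ell$.

| $\delta$ | Allowed in [1] | Allowed in [2], [3] | $\Lambda$ | $\Lambda_{\rm rot}$ |
|---|---|---|---|---|
| $2/5$ | – | – | 0.278 | 0.945 |
| $1/2$ | – | below 1 | 1 | 1.155 |
| $(\sqrt5-1)/2$ | at most 0.405 | 0.809 | 1.118 | 1.176 |
| $2/3$ | at most 0.375 | 0.750 | 1.125 | 1.162 |

For $\delta\ge1/2$ we have
$$\frac{\Lambda_{\rm rot}^2}{\Lambda^2}=1+\frac{(1-\delta)^2}{(1+\delta)(3\delta-1)}.$$
In the range of $\delta$ considered in [1], Theorem 2 enlarges the step by a factor greater than $6-2/\delta>2.76$. Monotonicity can add less than a further 5.2%.

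### B. A separation

For smaller $\delta$, monotonicity matters much more.

**Proposition 1.** *Let $\delta\in(1/3,1/2)$. If $\mathbb F$ is monotone, Theorem 2 also holds under the step size condition*
$$0<\lambda\ell<2\Lambda(\delta)\sqrt{\frac{1-2\delta}{(1+\delta)(3\delta-1)}}.\tag{4}$$

*Proof.* See Appendix IV. ∎

The ratio of this bound to $\Lambda(\delta)$ tends to infinity as $\delta\downarrow1/3$. For example, with $\delta=2/5$ and $\lambda\ell=2/5$, the algorithm converges in every monotone game but cycles in the game of Theorem 1.

## VI. Conclusion

Corollary 1 describes all the constant parameters and batch sizes for which the SRFB algorithm solves every variationally stable game. The step size limit comes from the constraints and is not visible in the linear analysis of the bilinear game. Our cycling games are not monotone, and we do not locate the limit for monotone games within $[\Lambda,\Lambda_{\rm rot}]$.

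## Appendix I. Preliminary results

Write $\Lambda=\Lambda(\delta)$ and set
$$\Gamma=\frac{3\delta-1}{(1-\delta)^2},\qquad\kappa=\max\Big\{1,\frac{\delta^2}{(1-\delta)^2}\Big\},\qquad\nu=(1+\delta)\Big(\kappa-\frac{\delta^2}{(1-\delta)^2}\Big).$$
Then $\Gamma=2\kappa\Lambda$ and $\nu\ge0$, with $\nu>0$ if $\delta<1/2$.

Along a run of Algorithm 1, define
$$f^k=\lambda\mathbb F(x^k),\quad e^k=\lambda\epsilon^k,\quad w^k=x^k-\bar x^{k-1},\quad\Delta^k=x^k-x^{k-1},\quad\varphi^k=f^k-f^{k-1}.$$
The relaxation step gives
$$\bar x^{k+1}-\bar x^k=(1-\delta)w^{k+1},\qquad x^k-\bar x^k=\delta w^k,\qquad\Delta^{k+1}=w^{k+1}-\delta w^k.\tag{5}$$
The projection step shows that $n^{k+1}:=-w^{k+1}-f^k-e^k$ satisfies
$$\langle n^{k+1},x^{k+1}-x\rangle\ge0\quad\text{for all }x\in\Omega.\tag{6}$$

For $x^*\in\mathrm{SOL}$ and $k\ge1$, let $\beta=\delta^2\Gamma+\nu-2\kappa\delta$ and
$$\begin{aligned}
U_k&=\tfrac1{1-\delta}\|\bar x^k-x^*\|^2+\beta\|w^k\|^2,\\
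S_k&=\langle f^k,x^k-x^*\rangle+\langle n^{k+1},x^{k+1}-x^*\rangle+(\kappa-1)\langle n^{k+1},\Delta^{k+1}\rangle+\kappa\langle n^k,-\Delta^{k+1}\rangle,\\
E_k&=-2\langle e^k,x^k-x^*\rangle-2\kappa\langle e^k-e^{k-1},\Delta^{k+1}\rangle.
\end{aligned}$$
Each of the four terms of $S_k$ is nonnegative, by Assumption 3 and (6). The constant $\beta$ may be negative, but $U_k$ is bounded because $\Omega$ is.

**Lemma 1.** *For all $k\ge1$,*
$$U_{k+1}-U_k+2S_k+\nu\|w^{k+1}-w^k\|^2+\Gamma\|\Delta^{k+1}\|^2+2\kappa\langle\varphi^k,\Delta^{k+1}\rangle=E_k.\tag{7}$$

*Proof.* Regrouping gives $S_k=\langle f^k+n^{k+1},x^k-x^*\rangle+\kappa\langle n^{k+1}-n^k,\Delta^{k+1}\rangle$. Substituting the definition of $n^k$, we obtain $2S_k=E_k-2\kappa\langle\varphi^k,\Delta^{k+1}\rangle-W_k$, where
$$W_k=2\langle w^{k+1},x^k-x^*\rangle+2\kappa\langle w^{k+1}-w^k,\Delta^{k+1}\rangle.$$
By (5),
$$\begin{aligned}
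W_k={}&\frac{\|\bar x^{k+1}-x^*\|^2-\|\bar x^k-x^*\|^2}{1-\delta}+(2\kappa-1+\delta)\|w^{k+1}\|^2\\
&+2\kappa\delta\|w^k\|^2-2\big(\kappa(1+\delta)-\delta\big)\langle w^{k+1},w^k\rangle.
\end{aligned}$$
The constants satisfy
$$2\kappa-1+\delta=\beta+\Gamma+\nu,\qquad2\kappa\delta=-\beta+\delta^2\Gamma+\nu,\qquad\kappa(1+\delta)-\delta=\delta\Gamma+\nu.$$
Hence $W_k=U_{k+1}-U_k+\Gamma\|w^{k+1}-\delta w^k\|^2+\nu\|w^{k+1}-w^k\|^2$, which gives (7). ∎

**Lemma 2.** *Let Assumptions 1–4 hold and $\sum_k1/N_k<\infty$. With probability one, $e^k\to0$ and $\sum_kE_k$ converges for all $x^*\in\mathrm{SOL}$ simultaneously.*

*Proof.* By (3), $\sum_k\mathbb E\|e^k\|^2<\infty$, so $\sum_k\|e^k\|^2<\infty$ almost surely.

Let $\tilde\Delta^{k+1}$ be the value that $\Delta^{k+1}$ would take if $e^{k-1}$ and $e^k$ were zero. It is bounded and $\mathcal F_{k-1}$-measurable. Since the projection is nonexpansive,
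$$\|\Delta^{k+1}-\tilde\Delta^{k+1}\|\le(2+\lambda\ell)\|e^{k-1}\|+\|e^k\|.$$
Replacing $\Delta^{k+1}$ by $\tilde\Delta^{k+1}$ therefore changes $E_k$ by an absolutely summable sequence.

The partial sums of $e^k$, $\langle e^k,x^k\rangle$, $\langle e^k,\tilde\Delta^{k+1}\rangle$ and $\langle e^{k-1},\tilde\Delta^{k+1}\rangle$ are martingales bounded in $L^2$, so they converge almost surely. None of them depends on $x^*$. ∎

## Appendix II. Proof of Theorem 1

Let $L=\lambda\ell$. It suffices to construct a game with Lipschitz constant at most $L$ for the step size $1$, and then divide the costs by $\lambda$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,u'\rangle=\operatorname{Re}(u\overline{u'})$.

The feasible set is built from a pyramid whose base vertices go around a circle and alternate between the two sides of its plane. The pseudogradient is almost normal to the lateral surface, and the projection carries each base vertex to the next.

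**Step 1: constants.** Let $P=2/(1+\delta)$. If $\delta\le1/2$, then $\Lambda\le1<P$. If $\delta>1/2$, then
$$\frac1\Lambda=\frac1P+\frac1{2\Gamma},\tag{8}$$
so again $\Lambda<P$. Fix $a$ with $\max\{\Lambda,0\}<a<\min\{L,P\}$, and let $\eta=P-a>0$.

There are $t\in[0,1)$ and $r>0$ such that
$$\eta r<a(1-t),\qquad2a(1+t)+(a-\eta)r>2\Gamma.\tag{9}$$

- If $\delta\le1/2$, then $2\Gamma=4\Lambda<4a$. Take $t$ close to $1$, and then $r$ small.
- If $\delta>1/2$, take $t=0$ and $r$ slightly below $a/\eta$. As $r\uparrow a/\eta$, the left side of the second inequality tends to $(1/a-1/P)^{-1}$. This exceeds $2\Gamma$ by (8), since $a>\Lambda$.

Let $q$ be a large even integer. All asymptotic statements below refer to $q\to\infty$, with $a,t,r$ fixed. Set
$$\theta=\frac{2\pi}q,\qquad z=e^{\mathrm i\theta},\qquad\gamma=\sin\frac\theta2,\qquad s=\sqrt r\,\gamma,$$
$$H=\frac{z-1}{z-\delta},\qquad M=a\Big(1+\mathrm i\,t\tan\frac\theta2\Big),\qquad A=-z(H+M).$$
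Direct computation gives
$$\operatorname{Re}(zH)=2\gamma^2\,\frac{2\delta\cos\theta+\delta-1}{|z-\delta|^2}=2\gamma^2(\Gamma+o(1)),\qquad\operatorname{Re}(zM)=a-2a(1+t)\gamma^2.$$
By the second inequality in (9), for large $q$ we can choose $c$ with
$$0<-\operatorname{Re}A<c<a+(a-\eta)s^2.\tag{10}$$
Note that $A\to-a$, $c\to a$ and $s\to0$.

**Step 2: the cycle.** In $\mathbb C\times\mathbb R\times\mathbb R$, define
$$v_k=(z^k,(-1)^ks,1)\quad(k\in\mathbb Z),\qquad C=\operatorname{conv}\{0,v_0,\dots,v_{q-1}\},$$
$$G(u,y,h)=(Au,\ ay,\ ch-ay^2).$$
Every $(u,y,h)\in C$ satisfies
$$|u|\le h\le1,\qquad|y|\le sh.\tag{11}$$
The points
$$\bar v_k=(1-\delta)\sum_{l\ge0}\delta^lv_{k-l}=\big((1-H)z^{k+1},\ (1-P)(-1)^{k+1}s,\ 1\big)$$
belong to $C$ and satisfy $\bar v_k=(1-\delta)v_k+\delta\bar v_{k-1}$. By the definitions of $A$ and $\eta$,
$$\bar v_k-G(v_k)=v_{k+1}+m_{k+1},\qquad m_k:=\big(Mz^k,\ -\eta(-1)^ks,\ as^2-c\big).\tag{12}$$

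We check that $m_k$ lies in the interior of the normal cone of $C$ at $v_k$. Against the vertex $0$, (10) gives
$$\langle m_k,v_k\rangle=a+(a-\eta)s^2-c>0.$$
For $1\le l\le q-1$ we have $\sin(l\theta/2)\ge\gamma$ and $|\cot(l\theta/2)|\le\cot(\theta/2)$. Therefore
$$\begin{aligned}
\langle m_k,v_k-v_{k+l}\rangle&=2a\sin^2\tfrac{l\theta}2\,\Big(1-t\tan\tfrac\theta2\cot\tfrac{l\theta}2\Big)-\eta s^2\big(1-(-1)^l\big)\\
&\ge2\gamma^2\big(a(1-t)-\eta r\big)>0,
\end{aligned}$$
by the first inequality in (9). These are finitely many strict inequalities. Hence there is $\varepsilon_0\in(0,1)$ such that
$$\operatorname{proj}_C(v_k+m_k+e)=v_k\quad\text{for all }k\text{ and all }\|e\|\le\varepsilon_0.\tag{13}$$

**Step 3: the games.** Player $i$ chooses $x_i=(p_i,\zeta_i)\in\Omega_i=C\times[0,1]$, where $p_i=(u_i,y_i,h_i)$. The coordinate $\zeta_i$ serves only to enter the cycle from the initialization $\bar x^{-1}=x^0$.

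Let $b=G(v_0)-G(\bar v_0)$. Since $v_0-\bar v_0\to0$, we have $b\to0$. Take $q$ so large that $s\le1$ and $|\langle b,p\rangle|\le1$ on $C$. Define
$$R(x_i)=\tfrac a2y_i^2+\tfrac c2h_i^2+3\zeta_i,\qquad Q_i=R(x_i)-R(x_j)+\zeta_j\langle b,p_i\rangle-\zeta_i\langle b,p_j\rangle.$$
The convex game has costs
$$\mathbb J_i=Q_i+\langle Au_j,u_i\rangle-ay_j^2h_i.\tag{14}$$
The zero-sum game has costs
$$\mathbb J_i=Q_i+\tfrac{\operatorname{Re}A}2\big(|u_i|^2-|u_j|^2\big)+\operatorname{Im}A\,\langle\mathrm iu_j,u_i\rangle-as\,y_iy_j\sin\frac{h_i-h_j}s.\tag{15}$$
Indeed, (14) is convex in $x_i$, and (15) changes sign when the players are exchanged.

In both games $\mathbb F_i=(G_i+\zeta_jb,\ 3-\langle b,p_j\rangle)$, where, respectively,
$$G_i=\big(Au_j,\ ay_i,\ ch_i-ay_j^2\big),$$
$$G_i=\Big((\operatorname{Re}A)u_i+\mathrm i(\operatorname{Im}A)u_j,\ \ ay_i-asy_j\sin\tfrac{h_i-h_j}s,\ \ ch_i-ay_iy_j\cos\tfrac{h_i-h_j}s\Big).$$
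In particular, if both players choose $(p,\zeta)$, then
$$\mathbb F_i=\big(G(p)+\zeta b,\ 3-\langle b,p\rangle\big).\tag{16}$$

**Step 4: the Lipschitz constant.** In both games the Jacobian of $\mathbb F$ is a constant block diagonal matrix plus a remainder. The blocks acting on the $u$, $y$, $h$ and $\zeta$ variables have norms $|A|$, $a$, $c$ and $0$. Since $|y_i|\le s$, each entry of the remainder is $O(s+\|b\|)$, uniformly on $\Omega$.

The dimension is fixed and $\Omega$ is convex, so the Lipschitz constant is at most $a+o(1)$. We now fix $q$ so large that it is at most $L$.

**Step 5: variational stability.** We expand $\langle\mathbb F(x),x\rangle$ and use (11). The terms containing $b$ cancel.

The terms containing $u$ sum to $2\operatorname{Re}A\,\langle u_{\rm g},u_{\rm d}\rangle$ in (14), and to $\operatorname{Re}A\,(|u_{\rm g}|^2+|u_{\rm d}|^2)$ in (15). Since $\operatorname{Re}A<0$, both are at least $\operatorname{Re}A\,(h_{\rm g}^2+h_{\rm d}^2)$.

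The terms containing $y$ sum, respectively, to
$$ay_{\rm g}^2(1-h_{\rm d})+ay_{\rm d}^2(1-h_{\rm g})\qquad\text{and}\qquad a\Big(y_{\rm g}^2+y_{\rm d}^2-y_{\rm g}y_{\rm d}(h_{\rm g}+h_{\rm d})\cos\tfrac{h_{\rm g}-h_{\rm d}}s\Big).$$
Both are nonnegative. As $\|p_i\|^2\le3h_i^2$, we obtain
$$\langle\mathbb F(x),x\rangle\ge(c+\operatorname{Re}A)(h_{\rm g}^2+h_{\rm d}^2)+3(\zeta_{\rm g}+\zeta_{\rm d})\ge\mu\|x\|^2,$$
where $\mu=\min\{(c+\operatorname{Re}A)/3,\,3\}$ is positive by (10).

Every $x\in\mathrm{SOL}$ satisfies $\langle\mathbb F(x),x\rangle\le0$, so $\mathrm{SOL}=\{0\}$. In both games $\mathbb J_i(x_i,0)\ge0=\mathbb J_i(0,0)$, by (10) and (11), so the origin is a Nash equilibrium. This proves statement 1 and Assumption 3.

**Step 6: the iterates.** Let $\hat x_i^0=(\bar v_0,1)$, and let $\hat x_i^k=(v_k,0)$ for $k\ge1$. Suppose first that $x^0=\hat x^0$ and that there is no noise. We show by induction that $x^k=\hat x^k$ and $\bar x_i^k=(\bar v_k,\delta^k)$.

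This holds for $k=0$. If it holds for $k$, then by (16) the $p$-component of $\bar x_i^k-\mathbb F_i(x^k)$ is $\bar v_k-G(v_k)$; for $k=0$ this uses the definition of $b$. Its $\zeta$-component is at most $1-3+1=-1$. By (12) and (13), $x_i^{k+1}=(v_{k+1},0)$, and the formula for $\bar x_i^{k+1}$ follows.

Now let $\varepsilon=\varepsilon_0/(2+L)$, and perturb $x^0$ and every gradient by at most $\varepsilon$. The point to be projected at $k=0$ moves by at most $(2+L)\varepsilon=\varepsilon_0$, so $x^1$ is unchanged.

If $x^1,\dots,x^k$ are unchanged, then $\bar x^k$ moves by at most $\delta^k\varepsilon$, and the next point to be projected moves by at most $2\varepsilon$. By (13), $x^{k+1}$ is unchanged too. This proves statement 2. ∎

## Appendix III. Proof of Theorem 2

We work on the event of Lemma 2. Note that $\Lambda>0$ and that $\lambda\mathbb F$ is $\Lambda$-Lipschitz.

**Step 1: descent.** Fix $x^*\in\mathrm{SOL}$ and set
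$$V_k=U_k+\kappa\Lambda\|\Delta^k\|^2,\qquad T_k=\|\varphi^k+\Lambda\Delta^{k+1}\|^2+\big(\Lambda^2\|\Delta^k\|^2-\|\varphi^k\|^2\big).$$
Both terms of $T_k$ are nonnegative. Since $\Gamma=2\kappa\Lambda$, identity (7) becomes
$$V_{k+1}-V_k+2S_k+\nu\|w^{k+1}-w^k\|^2+\frac\kappa\Lambda T_k=E_k.$$
The sequence $V_k-\sum_{l=1}^{k-1}E_l$ is thus nonincreasing and bounded. Hence $V_k$ converges, and $S_k$, $T_k$ and $\nu\|w^{k+1}-w^k\|^2$ tend to zero.

**Step 2: $\Delta^k\to0$.** Suppose instead that $\|\Delta^{k_l}\|\to\rho>0$ along a subsequence. By compactness and a diagonal argument, we may assume that $(x^{k_l+k},\bar x^{k_l+k})$ converges as $l\to\infty$, for every $k\in\mathbb Z$.

The limits form a bounded, noise-free run indexed by $\mathbb Z$. For the rest of this step, our notation refers to that run. By Step 1, it satisfies
$$\varphi^k=-\Lambda\Delta^{k+1},\quad\|\varphi^k\|=\Lambda\|\Delta^k\|,\quad\langle f^k,x^k-x^*\rangle=0,\quad\langle n^k,\Delta^{k+1}\rangle=0,\tag{17}$$
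as well as $\nu(w^{k+1}-w^k)=0$. In particular, $\|\Delta^k\|=\rho$ for all $k$.

*Case $\delta<1/2$.* Here $\nu>0$, so $w^k$ is constant. Since $\bar x^k$ is bounded, (5) forces $w^k=0$. Then $\rho=0$, a contradiction.

*Case $\delta\ge1/2$.* The value of $\lambda\mathbb F$ at $(x^{k-1}+x^k)/2$ is within $\Lambda\rho/2$ of both $f^{k-1}$ and $f^k$, which are $\Lambda\rho$ apart. It therefore equals their mean. Assumption 3 at this midpoint and (17) give
$$0\le\langle f^{k-1}+f^k,\ x^{k-1}+x^k-2x^*\rangle=-\langle\varphi^k,\Delta^k\rangle=\Lambda\langle\Delta^{k+1},\Delta^k\rangle.$$
Since $w^k=\Delta^k+\delta w^{k-1}$, it follows that
$$\langle w^k,\Delta^{k+1}\rangle\ge-\delta\rho\|w^{k-1}\|.\tag{18}$$

By the first equation in (17), $f^k+\Lambda x^{k+1}$ is a constant vector $c_0$. Thus $n^k=\Lambda x^k-c_0-w^k$, and the last equation in (17) reads
$$\langle w^k,\Delta^{k+1}\rangle=\tfrac\Lambda2\big(\|x^{k+1}\|^2-\|x^k\|^2-\rho^2\big)-\langle c_0,\Delta^{k+1}\rangle.$$
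By telescoping, the Cesàro means of $\langle w^k,\Delta^{k+1}\rangle$ tend to $-\Lambda\rho^2/2$.

Next, $\|w^{k+1}\|^2=\rho^2+2\delta\langle w^k,\Delta^{k+1}\rangle+\delta^2\|w^k\|^2$. Hence the Cesàro means of $\|w^k\|^2$ tend to
$$\frac{1-\delta\Lambda}{1-\delta^2}\,\rho^2=\frac{\rho^2}{2\delta(1+\delta)}.$$
Averaging (18) and applying the Cauchy–Schwarz inequality, we get $\Lambda^2\le2\delta/(1+\delta)<1$. This contradicts
$$\Lambda-1=\frac{(2\delta-1)(1-\delta)}{2\delta^2}\ge0.$$

**Step 3: convergence.** We return to the original run. From $\Delta^k\to0$ and (5) we get $w^k\to0$. Since also $e^k\to0$, any cluster point $\tilde x$ of $(x^k)$ satisfies $\tilde x=\operatorname{proj}_\Omega(\tilde x-\lambda\mathbb F(\tilde x))$. That is, $\tilde x\in\mathrm{SOL}$.

By Step 1 with $x^*=\tilde x$, the sequence $U_k$ converges, and hence so does $\|x^k-\tilde x\|$. The latter tends to zero along a subsequence, so $x^k\to\tilde x$. ∎

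## Appendix IV. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Sufficiency is Theorem 2. The step size condition is necessary by Theorem 1 with exact samples.

Suppose now that $\sum_k1/N_k=\infty$. On $[-1,1]^2$, take the sample costs $J_{\rm g}=-J_{\rm d}=\xi x_{\rm g}$, with $\xi$ standard normal. This game is convex and zero-sum, and $\mathbb F=0$.

The generator's errors $e^k_{\rm g}$ are independent centered Gaussians whose variances have infinite sum. The probability that their $K$-th partial sum exceeds any fixed level tends to $1/2$. By the zero–one law and symmetry, the partial sums are almost surely unbounded in both directions.

If $x^k_{\rm g}$ had a limit greater than $-1$, then eventually $x^{k+1}_{\rm g}\le\bar x^k_{\rm g}-e^k_{\rm g}$. By (5), this means $(1-\delta)e^k_{\rm g}\le\bar x^k_{\rm g}-\bar x^{k+1}_{\rm g}$, so the partial sums would be bounded above. Likewise, a limit less than $1$ would make them bounded below. Hence the iterates almost surely do not converge. ∎

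*Proof of Proposition 1.* Here $\kappa=1$ and $\nu=(1+\delta)(1-2\delta)/(1-\delta)^2$, so (4) says that $\lambda\ell(1+\delta)<\sqrt{\Gamma\nu}$. Work on the event of Lemma 2, and set
$$X_K^2=\sum_{k=1}^K\|\Delta^{k+1}\|^2,\qquad Y_K^2=\sum_{k=1}^K\|w^{k+1}-w^k\|^2.$$
Monotonicity gives $\langle\varphi^k,\Delta^k\rangle\ge0$. With (5), this yields
$$-\langle\varphi^k,\Delta^{k+1}\rangle\le-\langle\varphi^k,\Delta^{k+1}-\Delta^k\rangle\le\lambda\ell\,\|\Delta^k\|\big(\|w^{k+1}-w^k\|+\delta\|w^k-w^{k-1}\|\big).$$
Sum (7) over $2\le k\le K$ and apply the Cauchy–Schwarz inequality. It follows that
$$\Gamma X_K^2+\nu Y_K^2-2\lambda\ell(1+\delta)X_KY_K$$
is bounded above, uniformly in $K$. This quadratic form is positive definite, so $X_K$ and $Y_K$ are bounded.

Thus $\Delta^k\to0$, and the last three terms on the left of (7) are absolutely summable. Since $S_k\ge0$ and $U_k$ is bounded, $U_k$ converges for every $x^*\in\mathrm{SOL}$. The argument of Step 3 in Appendix III completes the proof. ∎

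## References

[1] B. Franci and S. Grammatico, "A game-theoretic approach for generative adversarial networks," arXiv:2003.13637, 2020.

[2] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Mathematical Programming*, vol. 184, pp. 383–410, 2020.

[3] A. Alacaoglu, A. Böhm, and Y. Malitsky, "Beyond the golden ratio for variational inequality algorithms," *Journal of Machine Learning Research*, vol. 24, 2023.

[4] S. Soe, M. K. Tam, and V. Vetrivel, "GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes," arXiv:2610.34975, 2026.

[5] Y. Shehu, "A parameter-free adaptive reflected gradient method for monotone variational inequalities," arXiv:2609.18355, 2026.

[6] Y. Shehu, "The sharp step-size constant for one-call reflection splittings on monotone inclusions," arXiv:2609.18373, 2026.

[7] G. Gidel, H. Berard, G. Vignoud, P. Vincent, and S. Lacoste-Julien, "A variational inequality perspective on generative adversarial networks," *ICLR*, 2019.

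[8] P. Mertikopoulos and Z. Zhou, "Learning in games with continuous action sets and unknown payoff functions," *Mathematical Programming*, vol. 173, 2019.

[9] P. Mertikopoulos, B. Lecouat, H. Zenati, C.-S. Foo, V. Chandrasekhar, and G. Piliouras, "Optimistic mirror descent in saddle-point problems: going the extra (gradient) mile," *ICLR*, 2019.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[11] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, 2016.

[12] A. N. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson, "Extragradient method with variance reduction for stochastic variational inequalities," *SIAM Journal on Optimization*, vol. 27, 2017.
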